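# Root-n Estimation for Parametric Regression with Measurement Error Without an Extrapolation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolation estimator of Ayub and Song is root-$n$ asymptotically normal provided the form of the extrapolation function is known. We obtain the same conclusion for a minimum distance estimator that uses no extrapolation function and no smoothing parameter. The regression function may be any smooth function of a polynomial index without flat points, and need not be analytic. The measurement error may have any known law with finite variance, including the normal. For a nonlinear monotone regression on one covariate, this law may be entirely unknown. The laws of the covariate and the regression error are unknown throughout. The covariate must be bounded, and these two laws must have some roughness. We also show that, for a generic smooth regression function, no regular root-$n$ estimator exists when the regression error is normal, logistic or Student.

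*Keywords:* Parametric regression; Measurement error; Extrapolation; Minimum distance estimation

*MSC:* primary 62F12; secondary 62J02, 62G20

## 1. Introduction

Simulation-extrapolation (SIMEX), due to Cook and Stefanski (1994), is among the most common corrections for measurement error. Suppose that we observe $n$ independent copies of $(Y,Z)$, where

$$Y=m(X;\theta_0)+\varepsilon,\qquad Z=X+U. \tag{1.1}$$

Here $X\in\mathbb R^p$, $\theta_0\in\Theta\subset\mathbb R^q$, and $X,\varepsilon,U$ are independent. When $U\sim N(0,\Sigma_u)$, SIMEX adds further noise with covariance $\lambda\Sigma_u$, computes the naive estimate for several $\lambda\ge0$, and extrapolates to $\lambda=-1$. Ayub and Song (2021) replace the simulation by a conditional expectation of the least squares criterion. Their main result, Theorem 3, gives root-$n$ asymptotic normality if the limit $\theta(\lambda)$ of these estimates belongs to a known parametric family of curves. Carroll et al. (1996) make the same assumption for SIMEX. The curve depends on the law of $X$, and Ayub and Song stress that it is seldom known. They also show that their procedure can be inconsistent when $U$ is not normal.

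Other routes to the rate $n^{-1/2}$ have restrictions of their own. For normal $U$, the corrected scores of Stefanski (1989) and the estimators of Taupin (2001) and Butucea and Taupin (2008) reach it for special analytic regression functions. The sufficient conditions of Butucea and Taupin force $m(\cdot;\theta)$ to be a ratio of entire functions. They ask whether the rate is attainable for all regression functions, however smooth the density of $U$ is. Hong and Tamer (2003) treat general smooth functions but need Laplace $U$, and Evdokimov and Zeleneev (2023) let $U$ shrink with $n$. Tsiatis and Ma (2004) specify the law of $Y$ given $X$ parametrically. Schennach and Hu (2013) prove identification when the law of $U$ is unknown and propose a sieve estimator. The root-$n$ theory in these last two papers rests on high-level assumptions, including nondegenerate information for $\theta$.

We prove root-$n$ asymptotic normality for general smooth regression functions under primitive conditions, with measurement error of fixed size and arbitrary smoothness. The idea is that $Y$ is itself a noisy measurement of a function of $X$. If the characteristic function of $\varepsilon$ decays only polynomially, as for Laplace, chi-square or uniform errors, then $Y$ retains the high frequencies that normal $U$ removes from $Z$. The difficulty is to use this without knowing the law of $\varepsilon$. We do so when the law of $X$ has a singularity, such as an atom or a jump of its density. This answers the question of Butucea and Taupin affirmatively for a large class of models.

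The closest work is that of Gassiat, Le Corff and Lehéricy (2022). Our criterion is a variant of their characteristic function contrast, and our consistency proof adapts their identification argument. With that contrast, Capitao-Miniconi and Gassiat (2023) estimate the radius of a sphere at rate $n^{-1/2+\delta}$ for every $\delta>0$, and obtain a central limit theorem when the latent density is known. Both papers use frequencies in a bounded set, whereas we use all frequencies of the response. The new ingredient is a Lipschitz stability bound (Lemma 4), which gives the exact rate and a normal limit with the latent law unknown.

Section 2 presents the examples that lead to the estimator. Section 3 defines it and states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Motivating Examples

Let $F$ be the law of $X$, and let $\phi_U$ and $\phi_\varepsilon$ be the characteristic functions of the errors. Put $m_0=m(\cdot;\theta_0)$ and $W=m_0(X)$.

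**Example 1 (No extrapolation rule).** Let $p=1$, let $U$ be normal, and let $m(x;\theta)=\theta+g(x)$ with $g$ bounded and continuous. The extrapolation curve is

$$\theta(\lambda)=\theta_0+\int(g-g_\lambda)\,dF,\qquad g_\lambda(x)=Eg(x+\sqrt{1+\lambda}\,U).$$

Suppose that a differentiable rule recovers $\theta_0$ from finitely many values $\theta(\lambda_k)$, $\lambda_k\ge0$, for all $\theta_0$ and all $F$ with support $[0,1]$. Let $w_k$ be its partial derivatives at one such point. Perturbing $\theta_0$ gives $\sum w_k=1$. Perturbing $F$ then shows that $g-\sum w_kg_{\lambda_k}$ is constant on $[0,1]$. Each $g_\lambda$ is entire, so no such rule exists unless $g$ agrees on $[0,1]$ with an entire function. This already excludes $\log(1+x)$ and $\sqrt{1+x}$.

**Example 2 (Known Laplace regression error).** Let $p=1$, $EU=0$ and $\phi_\varepsilon(t)=(1+t^2)^{-1}$. For $f\in C_c^\infty(\mathbb R)$ we have $E(f-f'')(w+\varepsilon)=f(w)$. If $m(\cdot;\theta)$ has a smooth inverse $\gamma_\theta$, then

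$$E\big[Z\,(f-f'')(Y)-\{\gamma_\theta f-(\gamma_\theta f)''\}(Y)\mid X\big]=\{X-\gamma_\theta(W)\}f(W),$$

which vanishes at $\theta_0$. This is the device of Hong and Tamer (2003) with response and covariate interchanged. It needs no analyticity, but it does need the law of $\varepsilon$.

**Example 3 (Eliminating the error laws).** Let $\chi(s,t)=Ee^{is^TZ+itY}$ and $\mu(s,t)=Ee^{is^TX+itW}$. Since $\chi(s,t)=\phi_U(s)\phi_\varepsilon(t)\mu(s,t)$, the product

$$\chi(s,t)\,\chi(s',0)\,\mu(s',t)\,\mu(s,0) \tag{2.1}$$

is symmetric in $s$ and $s'$, whatever the error laws are. For $s'=0$ this is the identity used by Gassiat et al. (2022). The same cancellation is known as the cross relation in blind channel identification (Xu et al., 1995).

## 3. Minimum Distance Estimation in Parametric Regression

We choose $\theta$ and the law of $X$ so that the empirical version of (2.1) is as symmetric as possible. Suppose that $X$ takes values in a known compact box $\mathcal X$, which may be larger than its support. We treat two cases.

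- **Case A.** The law of $U$ is known. This includes the normal model of Ayub and Song.
- **Case B.** The law of $U$ is unknown and $p=1$. Each $m(\cdot;\theta)$ is one-to-one on $\mathcal X$, the derivative $m_0'$ has no zero on $\mathcal X$, and $m_0'(X)$ is not almost surely constant.

For a finite signed measure $\nu$ on $\mathcal X$, define

$$T_\theta\nu(s,t)=\int e^{is^Tx+itm(x;\theta)}\,d\nu(x),\qquad \nu^*(s)=\int e^{is^Tx}\,d\nu(x).$$

Write $T=T_{\theta_0}$, so that $\mu=TF$. Let $\mathcal M$ be the set of signed measures on $\mathcal X$ with total mass $1$ and total variation at most $2$. It is compact and metrizable under weak convergence. Signed measures are allowed so that $F$ can be perturbed in every direction of mass zero.

Put $\langle t\rangle=(1+t^2)^{1/2}$ and $\tau(dt)=\langle t\rangle^{-6}dt$. Let $\sigma$ be Lebesgue measure on the unit ball of $\mathbb R^p$ plus a unit mass at $0$. We regard complex $L^2$ spaces as real Hilbert spaces. One observation defines

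$$D=\big(e^{is^TZ+itY},\ e^{is^TZ},\ Z,\ Y\big)\in\mathbb D:=L^2(\sigma\otimes\tau)\times L^2(\sigma)\times\mathbb R^p\times\mathbb R,$$

and we put $d_0=ED$. For $d=(d_1,d_2,d_3,d_4)\in\mathbb D$, the residual $R(d;\theta,\nu)$ has components

$$
\begin{aligned}
R_1(s,s',t)&=d_1(s,t)\,d_2(s')\,T_\theta\nu(s',t)\,\nu^*(s)-(s\leftrightarrow s'),\\
R_2&=\phi_U\nu^*-d_2\ \text{ in Case A},\qquad R_2=0\ \text{ in Case B},\\
R_3&=\int x\,d\nu-d_3,\qquad R_4=\int m(x;\theta)\,d\nu-d_4 .
\end{aligned}
$$

Here $(s\leftrightarrow s')$ is the preceding term with $s$ and $s'$ interchanged. We measure $R$ by the norm of the Hilbert space $L^2(\sigma\otimes\sigma\otimes\tau)\times L^2(\sigma)\times\mathbb R^p\times\mathbb R$.

> **Estimation Algorithm**
>
> 1. Compute the sample mean $\hat d_n$ of $D$.
> 2. Find a minimizer $(\hat\theta_n,\hat\nu_n)$ of $\|R(\hat d_n;\theta,\nu)\|$ over $\Theta\times\mathcal M$.
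> 3. Estimate $\theta_0$ by $\hat\theta_n$.

Dots denote derivatives in $\theta$. We use the following conditions.

**(C1)** $\Theta$ is compact and $\theta_0$ is an interior point. The errors $\varepsilon$ and $U$ have mean zero and finite second moments.

**(C2)** $m$, $\dot m$ and $\ddot m$ are continuous on $\mathcal X\times\Theta$.

**(C3)** $E[m(X;\theta)-m_0(X)]^2>0$ for $\theta\ne\theta_0$, and $E\dot m(X;\theta_0)\dot m^T(X;\theta_0)$ is positive definite.

**(C4)** $m_0=g\circ\pi$, where $\pi$ is a real polynomial, $g$ is $C^\infty$ on an open interval containing $\pi(\mathcal X)$, and every zero of $g'$ has finite order.

**(C5)** For some $\beta\ge0$ and $c,\ell>0$, the set $S=\{t:|\phi_\varepsilon(t)|\ge c\langle t\rangle^{-\beta}\}$ meets every interval of length $\ell$ in a set of measure at least $c$.

**(C6)** Put $\omega(t)=\sup_{|s|\le1}|\mu(s,t)|$. For some integer $a\ge0$ and some $C$, all real $t$ and all smooth $\varphi$,

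$$|E\varphi(X)e^{itW}|\le C\|\varphi\|_{C^a(\mathcal X)}\,\omega(t).$$

Conditions (C1)–(C3) are the usual ones for nonlinear least squares. The estimator does not use $g$, $\pi$, $\beta$ or $a$.

For $p=1$, (C4) admits every smooth $m_0$ without a critical point of infinite order. For $p>1$ it admits single-index models with any such link. Condition (C5) holds for Laplace, uniform, and centered gamma or chi-square errors. It also holds for a normal law mixed with any positive fraction of a Laplace law. Condition (C6) follows from the criterion below, in which derivatives of $F$ are taken in the sense of distributions.

**Proposition 1.** *Assume (C4). Suppose that there is a multi-index $\alpha$ such that*

1. *$\partial m_0/\partial x_j$ has no zero on $\mathcal X$ whenever $\alpha_j>0$;*
2. *$\partial^{\alpha'}F$ is a finite signed measure for every $\alpha'\le\alpha$;*
3. *$|\partial^\alpha F|$ gives positive mass to some level set of $m_0$.*

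*Then (C6) holds.*

Taking $\alpha=0$ covers every design with an atom. For $p=1$ and $m_0'\ne0$, taking $\alpha=1$ covers every density of bounded variation with at least one jump, such as a uniform or truncated normal density. For $m_0(x)=g(x^T\theta_0)$ with $g'\ne0$, taking $\alpha_j=1\{\theta_{0j}\ne0\}$ covers every design whose density is smooth and positive on a closed box and zero outside it.

Condition (C6) also allows nonmonotone functions of a continuous covariate. Let $p=1$ and let the support of $X$ be a closed interval on which its density is smooth and positive. Suppose that $m_0$ has critical points $x_j$ there, all interior and nondegenerate. Stationary phase (Hörmander, 1990, Section 7.7) gives

$$E\varphi(X)e^{itW}=|t|^{-1/2}\sum_jA_j(t)\varphi(x_j)+O(\|\varphi\|_{C^4}/|t|),$$

where each $|A_j(t)|$ is a positive constant. The functions $s\mapsto e^{isx_j}$ are linearly independent, so (C6) follows.

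Consistency needs none of (C4)–(C6).

**Theorem 1.** *Under (C1)–(C3), in Case A or Case B, almost surely $\hat\theta_n\to\theta_0$ and $\hat\nu_n\to F$ weakly.*

To describe the limit law, let $h\in\mathbb R^q$ and let $\delta$ be a finite signed measure on $\mathcal X$ of mass zero. Put

$$\rho(x)=h^T\dot m(x;\theta_0),\qquad V=T\delta+it\,T(\rho F).$$

The derivative $L(h,\delta)$ of $R(d_0;\cdot,\cdot)$ at $(\theta_0,F)$ in the direction $(h,\delta)$ has components

$$
\begin{aligned}
L_1&=\chi(s,t)\chi(s',0)\{V(s',t)\mu(s,0)+\mu(s',t)\delta^*(s)\}-(s\leftrightarrow s'),\\
L_2&=\phi_U\delta^*\ \text{ in Case A},\qquad L_2=0\ \text{ in Case B},\\
L_3&=\int x\,d\delta,\qquad L_4=\int m_0\,d\delta+\int\rho\,dF .
\end{aligned}
$$

Let $e_j$ be the component of $L(h,0)$ orthogonal to all $L(0,\delta)$ when $h$ is the $j$th unit vector. Let $H=(\langle e_j,e_l\rangle)_{q\times q}$. Finally, let $\dot R$ be the derivative of $R(d;\theta_0,F)$ in $d$ at $d_0$, which is a bounded linear operator.

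We call an estimator $\tilde\theta_n$ *regular* if $\sqrt n(\tilde\theta_n-\theta_n)$ has the same limit law along all sequences

$$\theta_n=\theta_0+h/\sqrt n,\qquad dF_n=(1+v/\sqrt n)\,dF, \tag{3.1}$$

where $h\in\mathbb R^q$, $v$ is bounded, $\int v\,dF=0$, and the error laws are fixed. The next theorem is the main result.

**Theorem 2.** *Under (C1)–(C6), in Case A or Case B, the matrix $H$ is positive definite and*

$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i,Z_i)+o_P(1)\Longrightarrow N(0,E\psi\psi^T),$$

*where $\psi=-H^{-1}\big(\langle e_j,\dot R(D-d_0)\rangle\big)_{j\le q}$ has mean zero and finite second moments. The estimator is regular, and the nonparametric bootstrap estimates its limit law consistently.*

Condition (C5) cannot be dropped.

**Theorem 3.** *Let $X$ be uniform on $[0,1]$ and $U\sim N(0,\sigma_u^2)$ with $\sigma_u>0$. Let $\varepsilon$ have a positive $C^\infty$ density $f_\varepsilon$ such that*

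$$\sup_{|w|\le A}\int\frac{f_\varepsilon^{(j)}(y-w)^2}{f_\varepsilon(y)}\,dy<\infty\qquad\text{for all }j\ge0,\ A>0. \tag{3.2}$$

*Then, for every $g$ outside a meagre subset of $C^\infty[0,1]$, the model $m(x;\theta)=\theta+g(x)$ has no regular estimator at $\theta_0=0$, even if both error laws are known.*

Normal, logistic and Student densities satisfy (3.2). The non-affine $g$ with $g'>0$ form a nonempty open set. Hence, in both Case A and Case B, there are models that satisfy every condition except (C5) and admit no regular estimator.

## 4. Discussion

Theorem 2 gives the conclusion of Theorem 3 of Ayub and Song without an extrapolation function and without normality of $U$. In Case B even the variance of $U$ is unknown. The theorem covers logarithmic, power and Hill-type curves on intervals of positive $x$, and also functions that are nowhere analytic. In particular, it applies to models for which, by Example 1, no differentiable extrapolation rule works for all designs.

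The two sets of hypotheses are not nested. We need a bounded covariate, (C5) and (C6), and we rely on the full independence in (1.1). For polynomial or exponential regression with normal errors, direct substitution of $\lambda=-1$ gives the root-$n$ rate, while for our estimator only consistency is proved. Theorem 3 shows that a result for general smooth functions must restrict $\varepsilon$. We do not know whether boundedness or (C6) can be removed.

We make no claim of efficiency. The criterion is not convex, and we have not studied its computation or its finite-sample behavior.

## 5. Appendix

Constants $c,C>0$ may depend on the true model and may change from line to line. They never depend on $h$, $\delta$ or the frequencies.

*Proof of Theorem 1.* The function $T_\theta\nu(s,t)$ is bounded by $2$ and continuous in $(\theta,\nu)$. By dominated convergence, $R$ is jointly continuous on $\mathbb D\times\Theta\times\mathcal M$. Minimizers therefore exist and can be chosen as a Borel function of $d$. By (2.1), $R(d_0;\theta_0,F)=0$. We show that this is the only zero.

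Let $R(d_0;\theta,\nu)=0$ and put $\tilde\mu=T_\theta\nu$. Take $s'=0$ in $R_1=0$ and cancel $\phi_U(s)\phi_\varepsilon(t)$ near the origin. Since $\mu$ and $\tilde\mu$ are entire,

$$\mu(s,t)\tilde\mu(s,0)\tilde\mu(0,t)=\tilde\mu(s,t)\mu(s,0)\mu(0,t)\qquad\text{on }\mathbb C^{p+1}. \tag{5.1}$$

For any $t_0\in\mathbb C$, the functions $\mu(\cdot,t_0)$ and $\tilde\mu(\cdot,t_0)$ are Fourier transforms of nonzero measures. We can thus choose $s$ at which they, $\mu(\cdot,0)$ and $\tilde\mu(\cdot,0)$ are all nonzero. By (5.1), $\mu(0,\cdot)$ and $\tilde\mu(0,\cdot)$ vanish to the same order at $t_0$.

Both functions have exponential type, so by Hadamard's factorization theorem their ratio is the exponential of an affine function. They equal $1$ at $0$, and their derivatives agree there because $R_4=0$. Hence $\tilde\mu(0,\cdot)=\mu(0,\cdot)$.

In Case A, $R_2=0$ gives $\nu^*=F^*$ near $0$, and so $\nu=F$. In Case B, injectivity of the regression functions shows that $\mu(s_0,\cdot)$ and $\tilde\mu(s_0,\cdot)$ are Fourier transforms of nonzero measures for every $s_0\in\mathbb C$. The preceding argument, with $s$ and $t$ interchanged and $R_3$ in place of $R_4$, again gives $\nu=F$.

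Now (5.1) yields $\tilde\mu=\mu$. Thus $m(X;\theta)=m_0(X)$ almost surely, and $\theta=\theta_0$ by (C3).

By compactness and joint continuity, any minimizers of $\|R(d_n;\cdot,\cdot)\|$ converge to $(\theta_0,F)$ whenever $d_n\to d_0$. The strong law of large numbers in $\mathbb D$ completes the proof. $\square$

The proof of Theorem 2 uses five lemmas, in which (C1)–(C6) are assumed. For $f\in C_c^\infty(\mathbb R)$, define $\check f$ by $f(w)=\int\check f(u)e^{iuw}du$.

**Lemma 1.** *There is an integer $N$ with the following property. For all $A,\eta>0$ there are a polynomial $P$ and functions $r_0,\dots,r_{N-1}\in C_c^\infty(\mathbb R)$ such that*

$$m_0=P+\sum_{j<N}\pi^j\,r_j(m_0)\ \text{ on }\mathcal X,\qquad \sum_{j<N}\int|\check r_j(u)|\langle u\rangle^{A}du\le\eta .$$

*Proof.* Let $I\supset\pi(\mathcal X)$ be a nondegenerate compact interval in the domain of $g$. Let $J$ be a compact interval whose interior contains $g(I)$, and let $C_J^\infty$ be the space of smooth functions supported in $J$. By (C4), $g'$ has finitely many zeros in $I$ counted with multiplicity, say $N-1$. We claim that the map

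$$(C_J^\infty)^N\to C^\infty(I),\qquad (r_j)\mapsto\sum_{j<N}y^jr_j(g(y)), \tag{5.2}$$

is onto.

Fix $f\in C^\infty(I)$, extended smoothly, and $w_0\in g(I)$. Let $y_l$ be the solutions of $g(y)=w_0$ in $I$, with multiplicities $n_l$. By Rolle's theorem, $\sum n_l\le N$.

Malgrange's preparation and division theorems (Hörmander, 1990, Theorems 7.5.5 and 7.5.6) give two facts near $(y_l,w_0)$. First, $g(y)-w$ is a nonvanishing smooth multiple of a monic polynomial $p_l(y,w)$ in $y$ of degree $n_l$, with $p_l(y,w_0)=(y-y_l)^{n_l}$. Second, every smooth function of $(y,w)$ is congruent modulo $g(y)-w$ to a polynomial in $y$ of degree less than $n_l$. In both statements the coefficients are smooth in $w$.

Apply the second fact to $f/\prod_{l'\ne l}p_{l'}$, and call the resulting polynomial $q_l$. Then $\sum_lq_l\prod_{l'\ne l}p_{l'}$ has degree less than $N$ in $y$. It equals $f(y)$ when $w=g(y)$ and $y$ is near some $y_l$. By compactness, this covers all $y\in I$ with $g(y)$ near $w_0$. A partition of unity in $w$ proves the claim.

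The map (5.2) is a continuous linear surjection between Fréchet spaces, so it is open. Polynomials are dense in $C^\infty(I)$. Hence, for some polynomial $P_0$, the function $g-P_0$ has a preimage in any prescribed neighborhood of zero. Take $P=P_0\circ\pi$. $\square$

Fix an open ball $B$, centered at $0$ and of radius at most $1$, on which $|\chi(s,0)|\ge1/2$. Let $\|\cdot\|_B$ be the norm of $L^2(B,\sigma)$. Note that $|f(0)|\le\|f\|_B$.

**Lemma 2.** *We have $\omega(t)\ge c\langle t\rangle^{-a}$ and*

$$\sup_{|s|\le1}|T(\pi^jF)(s,t+u)|\le C\langle u\rangle^a\omega(t),\qquad j<N. \tag{5.3}$$

*Moreover, there are finitely many $\xi_l\in C_c^\infty(B)$ such that the seminorm $|f|_*=\max_l|\int f\xi_l\,ds|$ satisfies*

$$|\mu(\cdot,t)|_*\ge c\,\omega(t),\qquad |T(\rho F)(\cdot,0)|_*\ge c|h| . \tag{5.4}$$

*Proof.* Taking $\varphi=\pi^je^{is^Tx+ium_0}$ in (C6) gives (5.3). The lower bound on $\omega$ follows with $j=0$ and $u=-t$, since $\omega(0)=1$.

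By (C6), the entire functions $\mu(\cdot,t)/\omega(t)$, $t\in\mathbb R$, are uniformly bounded on compact subsets of $\mathbb C^p$. Each has maximum modulus $1$ on the real unit ball. By Montel's theorem, their closure is compact and does not contain $0$. By (C3), the same holds for $\{T(\rho F)(\cdot,0):|h|=1\}$. Every nonzero entire function has a nonzero integral against some $\xi\in C_c^\infty(B)$, so a finite covering argument gives (5.4). $\square$

In the next two lemmas, write $L=L(h,\delta)$ and $b(s)=\delta^*(s)/\mu(s,0)$ for $s\in B$. Since $b=\phi_U\delta^*/\chi(\cdot,0)$, we have $\|b\|_B\le2\|\phi_U\delta^*\|_{L^2(\sigma)}$. Put $K=\beta+3+3a$.

**Lemma 3.** *On $B\times\mathbb R$ we can write*

$$V(s,t)=\{k(t)+b(s)\}\mu(s,t)+\Delta(s,t), \tag{5.5}$$

*where $k$ is smooth, $k(0)=0$, $|k'(0)|\le C\|L\|$, $M:=\sup_t\langle t\rangle^{-K}|k'(t)|<\infty$, and*

$$\|\Delta(\cdot,t)\|_B+\|\partial_t\Delta(\cdot,t)\|_B\le C\langle t\rangle^{K-a}\|L\|. \tag{5.6}$$

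*Proof.* Put $\tilde V=V-b\mu$ and

$$\Omega(s,s',t)=\mu(s,t)\tilde V(s',t)-\mu(s',t)\tilde V(s,t).$$

Direct substitution gives $L_1=\phi_\varepsilon(t)\chi(s,0)\chi(s',0)\,\Omega$ for $s,s'\in B$. As a function of $t$, $\Omega$ grows at most linearly and has spectrum in a fixed bounded interval.

Let $\Upsilon$ be the convolution of $\langle t\rangle^{-\beta-3}$ with a nonnegative, nonzero Schwartz function of bounded spectrum. Then $\Upsilon\asymp\langle t\rangle^{-\beta-3}$ and $|\Upsilon'|\le C\Upsilon$. For fixed $s,s'$, the function $f=\Upsilon\Omega$ lies in $L^2(dt)$ and has spectrum in a fixed bounded interval.

For such functions, and for a set $S$ as in (C5), the Logvinenko–Sereda theorem states that $\int_{\mathbb R}|f|^2\le C\int_S|f|^2$ (see Kovrijkine, 2001). Fourier inversion bounds $\sup|f|$ and $\sup|f'|$ by $C\|f\|_2$. Therefore

$$\sup_t\,(|f|^2+|f'|^2)\le C\int|\phi_\varepsilon\Omega|^2\,d\tau .$$

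Integrating in $s$ and $s'$, we find that the norms of $\Omega(\cdot,\cdot,t)$ and $\partial_t\Omega(\cdot,\cdot,t)$ in $L^2(B\times B,\sigma\otimes\sigma)$ are at most $C\langle t\rangle^{\beta+3}\|L\|$.

Let $\mu^\dagger(s,t)=\overline{\mu(s,t)}/\|\mu(\cdot,t)\|_B^2$. By Lemma 2, $\|\mu(\cdot,t)\|_B\ge c\langle t\rangle^{-a}$. Since $\partial_t\mu$ is bounded, $\|\mu^\dagger\|_B+\|\partial_t\mu^\dagger\|_B\le C\langle t\rangle^{2a}$. Define

$$k(t)=\int_B\tilde V(s,t)\mu^\dagger(s,t)\,d\sigma(s),\qquad \Delta=\tilde V-k\mu. \tag{5.7}$$

Then $\Delta(s',t)=\int_B\Omega(s,s',t)\mu^\dagger(s,t)\,d\sigma(s)$, which gives (5.6). For fixed $(h,\delta)$ we have $k'(t)=O(\langle t\rangle^{1+2a})$, so $M<\infty$.

Since $\tilde V(\cdot,0)=0$, we have $k(0)=0$. Finally $b(0)=0$, so differentiating (5.5) in $t$ at $(0,0)$ gives $iL_4=k'(0)+\partial_t\Delta(0,0)$. Hence $|k'(0)|\le C\|L\|$. $\square$

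In (5.5), $k$ and $b$ represent changes that the unknown laws of $\varepsilon$ and $U$ could absorb. The next lemma shows that they cannot conceal a change in $\theta$.

**Lemma 4.** *In both cases, $|h|+\|\phi_U\delta^*\|_{L^2(\sigma)}\le C\|L(h,\delta)\|$.*

*Proof. Step 1: a bound on $M$.* For $0<\eta\le1$, take $P$ and $r_j$ from Lemma 1 with $A=K+a+1$. Below, only constants written $C_\eta$ depend on this choice. Define

$$Qf(s,t)=-i\partial_tf(s,t)-P(-i\nabla_s)f(s,t)-\sum_{j<N}\pi(-i\nabla_s)^j\int\check r_j(u)f(s,t+u)\,du .$$

Lemma 1 gives $QT\nu=0$ for every finite signed measure $\nu$ on $\mathcal X$. Hence, for a smooth function $\kappa(t)$ of polynomial growth,

$$Q(\kappa\,T\nu)=-i\kappa'\,T\nu-\mathcal E(\kappa,\nu),$$

where

$$\mathcal E(\kappa,\nu)(s,t)=\sum_{j<N}\int\check r_j(u)\{\kappa(t+u)-\kappa(t)\}\,T(\pi^j\nu)(s,t+u)\,du .$$

Applying $Q$ to (5.5) removes $T\delta$ and leaves

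$$T(\rho F)+ik'\mu=\mathcal E(it,\rho F)-\mathcal E(k,F)+Q(b\mu+\Delta).$$

We bound the three terms on the right in $|\cdot|_*$. The first is at most $C\eta|h|$. For the second, use (5.3) and

$$|k(t+u)-k(t)|\le CM\langle t\rangle^K\langle u\rangle^{K+1}$$

to obtain the bound $C\eta M\langle t\rangle^K\omega(t)$. For the third, integrate by parts to move the $s$-derivatives onto the $\xi_l$, and apply (5.6). Altogether,

$$\big|T(\rho F)(\cdot,t)+ik'(t)\mu(\cdot,t)\big|_*\le C\eta\big\{|h|+M\langle t\rangle^K\omega(t)\big\}+C_\eta\langle t\rangle^{K-a}\big(\|L\|+\|b\|_B\big). \tag{5.8}$$

By (5.4), the left side is at least $c\,\omega(t)|k'(t)|-C|h|$. Divide by $\langle t\rangle^K\omega(t)\ge c\langle t\rangle^{K-a}$ and take the supremum over $t$. This gives

$$M\le C|h|+C\eta M+C_\eta(\|L\|+\|b\|_B).$$

Since $M$ is finite, a small fixed $\eta$ yields

$$M\le C\big(|h|+\|L\|+\|b\|_B\big). \tag{5.9}$$

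*Step 2: Case A.* Here $\|\phi_U\delta^*\|_{L^2(\sigma)}\le\|L\|$, and so $\|b\|_B\le2\|L\|$. Use (5.8) at $t=0$, together with (5.4), (5.9) and the bound on $k'(0)$. For every $\eta$,

$$c|h|\le C\eta|h|+C_\eta\|L\|.$$

A second, sufficiently small choice of $\eta$ proves the lemma.

*Step 3: Case B, passage to a limit.* It suffices to prove the bound with $\delta^*$ in place of $\phi_U\delta^*$. If it fails, there are $(h_n,\delta_n)$ with

$$|h_n|+\|\delta_n^*\|_{L^2(\sigma)}=1,\qquad L(h_n,\delta_n)\to0 .$$

By (5.9), $|k_n(t)|\le C\langle t\rangle^{K+1}$. Then (5.5) and (5.6) at $s=0$ give $|T\delta_n(0,t)|\le C\langle t\rangle^{K+1}$.

Extend $m_0$ to a diffeomorphism of $\mathbb R$ with inverse $\gamma$. Fix $\vartheta\in C_c^\infty(\mathbb R)$ equal to $1$ on $m_0(\mathcal X)$. For smooth $\varphi$ and $f=\vartheta\cdot(\varphi\circ\gamma)$,

$$\Big|\int\varphi\,d\delta_n\Big|=\Big|\int\check f(t)\,T\delta_n(0,t)\,dt\Big|\le C\|\varphi\|_{C^r(\mathcal X')},$$

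where $r>K+2$ is a fixed integer and $\mathcal X'$ is a fixed compact interval. Along a subsequence, therefore, $h_n\to h$ and $\delta_n$ converges to a distribution $\delta$ supported in $\mathcal X$. By dominated convergence, $|h|+\|\delta^*\|_{L^2(\sigma)}=1$.

Define $V$, $b$ and $k$ from $(h,\delta)$ by the same formulas as before. By (5.7), $k_n\to k$ pointwise, so $k$ has polynomial growth. By (5.6) and continuity,

$$V=(k+b)\mu\qquad\text{on }B\times\mathbb R. \tag{5.10}$$

The mass of $\delta$ and the limits of $L_3$ and $L_4$ are zero. Hence $b(0)=b'(0)=0$ and, by (5.10) at $s=0$, $k(0)=k'(0)=0$. We show that $h=0$ and $\delta=0$, which is a contradiction.

*Step 4: Case B, the limit is zero.* Let $\mathcal K$ be the distribution $f\mapsto\int k\check f\,dt$, and put $f_k(w)=\mathcal K(f(w+\cdot))$. Integrating (5.10) against $\check f(t)$ gives, for $f\in C_c^\infty(\mathbb R)$ and $s\in B$,

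$$\delta\big(e^{isx}f(m_0)\big)+E\big[e^{isX}\rho(X)f'(W)\big]=E\big[e^{isX}f_k(W)\big]+b(s)E\big[e^{isX}f(W)\big]. \tag{5.11}$$

Let $w_-$ and $w_+$ be the smallest and largest points in the support of $W$. If $f$ is supported outside $[w_-,w_+]$, the second and fourth terms of (5.11) vanish. The compactly supported distributions $f(m_0)\delta$ and $f_k(m_0)F$ then have the same Fourier transform on $B$, so they are equal. Their supports are disjoint, so both are zero. In particular, $f_k(w_+)=f_k(w_-)=0$.

Varying $f$ shows that $\mathcal K$ vanishes on $(0,\infty)$ and on $(-\infty,0)$. Thus $k$ is a polynomial and $f_k=k(-i\,d/dw)f$.

Now put $f=e^{-is\gamma}f_0$ in (5.11), with $f_0\in C_c^\infty(\mathbb R)$. Since $\gamma\circ m_0$ is the identity, the left side is affine in $s$. Suppose that $k\ne0$. It then has degree $l\ge2$ and leading coefficient $k_l\neq0$, and the first term on the right is a polynomial in $s$ of degree at most $l$. Differentiating $l$ times at $s=0$ gives

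$$l!\,(-1)^lk_l\,E[\gamma'(W)^lf_0(W)]+b^{(l)}(0)\,Ef_0(W)=0\qquad\text{for all }f_0 .$$

So $\gamma'(W)^l$ is almost surely constant. Since $\gamma'$ has constant sign, $m_0'(X)$ is almost surely constant, contrary to assumption.

Hence $k=0$. Taking $f_0=1$ near $[w_-,w_+]$ shows that $b$ is affine, and so $b=0$. By (5.10), $V=0$. Setting $t=0$ gives $\delta=0$. Then $T(\rho F)=0$, and (5.4) gives $h=0$. $\square$

Since $h^THh=\inf_\delta\|L(h,\delta)\|^2$, Lemma 4 shows that $H$ is positive definite. Define a bounded linear map $\mathcal A:\mathbb D\to\mathbb R^q$ by

$$\mathcal A\zeta=-H^{-1}\big(\langle e_j,\dot R\zeta\rangle\big)_{j\le q}.$$

The last lemma is a projection argument of the type introduced by Chernoff (1954).

**Lemma 5.** *Let $d_n=d_0+\alpha_n\zeta_n$, where $\alpha_n>0$, $\alpha_n\to0$ and $\zeta_n\to\zeta$ in $\mathbb D$. If $(\theta_n,\nu_n)$ minimizes $\|R(d_n;\cdot,\cdot)\|$, then $(\theta_n-\theta_0)/\alpha_n\to\mathcal A\zeta$.*

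*Proof.* First consider any sequence $(\theta_n,\nu_n)\to(\theta_0,F)$ in $\Theta\times\mathcal M$. Put $h_n=\theta_n-\theta_0$ and $\delta_n=\nu_n-F$, with corresponding $\rho_n$ and $V_n$. Taylor's formula gives

$$T_{\theta_n}\nu_n=\mu+V_n+it\,T(\rho_n\delta_n)+O(|h_n|^2\langle t\rangle^2).$$

The measures $\delta_n$ have bounded total variation and tend weakly to $0$. By dominated convergence, the last two terms are $o(|h_n|)$ in $L^2(\sigma\otimes\tau)$. Likewise, $R_4(d_0;\theta_n,\nu_n)=L_4(h_n,\delta_n)+o(|h_n|)$.

The only other terms in $R(d_0;\theta_n,\nu_n)-L(h_n,\delta_n)$ are

$$\chi(s,t)\chi(s',0)\,(T_{\theta_n}\nu_n-\mu)(s',t)\,\delta_n^*(s)$$

and its counterpart with $s$ and $s'$ interchanged. Since $|\chi(s,t)|\le|\phi_U(s)|$, each has norm at most

$$\|T_{\theta_n}\nu_n-\mu\|_{L^2(\sigma\otimes\tau)}\,\|\phi_U\delta_n^*\|_{L^2(\sigma)}=o\big(\|\phi_U\delta_n^*\|_{L^2(\sigma)}\big).$$

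By Lemma 4, all these remainders are $o(\|L(h_n,\delta_n)\|)$. Next, $R$ is a polynomial of degree two in $d$, so dominated convergence gives

$$\alpha_n^{-1}\{R(d_n;\theta_n,\nu_n)-R(d_0;\theta_n,\nu_n)\}\to\dot R\zeta.$$

With $\ell_n=L(h_n,\delta_n)/\alpha_n$, we conclude that

$$\alpha_n^{-1}R(d_n;\theta_n,\nu_n)=\dot R\zeta+\ell_n+o(1+\|\ell_n\|). \tag{5.12}$$

By the proof of Theorem 1, (5.12) applies to the minimizers. It also applies to $(\theta_0+\alpha_nh,F+\alpha_n\delta)$ for each fixed $(h,\delta)$, since this point lies in $\Theta\times\mathcal M$ for large $n$. Let $\mathcal L$ be the closure of the range of $L$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Comparing the two sequences shows that, for the minimizers, $\ell_n$ is bounded and

$$\limsup_n\|\dot R\zeta+\ell_n\|\le\operatorname{dist}(\dot R\zeta,\mathcal L).$$

Since $\ell_n\in\mathcal L$, Pythagoras' theorem gives $\ell_n\to-\Pi\dot R\zeta$. Finally, $e_j\in\mathcal L$ and $\langle e_j,L(h,\delta)\rangle=(Hh)_j$. Taking inner products with the $e_j$ proves the lemma. $\square$

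*Proof of Theorem 2.* By Lemma 5, the map from $d$ to the selected minimizing $\theta$ is Hadamard differentiable at $d_0$ with derivative $\mathcal A$. Since $E\|D\|^2<\infty$, the sequence $\sqrt n(\hat d_n-d_0)$ converges in law to a centered Gaussian element $\mathbb G$ of $\mathbb D$. The delta method (van der Vaart, 1998, Theorem 20.8) gives

$$\sqrt n(\hat\theta_n-\theta_0)=\mathcal A\sqrt n(\hat d_n-d_0)+o_P(1).$$

This is the stated expansion, with $\psi=\mathcal A(D-d_0)$.

The bootstrap version of $\sqrt n(\hat d_n-d_0)$ converges conditionally to $\mathbb G$ (Giné and Zinn, 1990). Hadamard differentiability transfers this to $\hat\theta_n$ (van der Vaart, 1998, Theorem 23.9).

For regularity, let $d_n$ be the mean of $D$ under (3.1). Then $\sqrt n(d_n-d_0)$ has a limit $\zeta$ in $\mathbb D$. Since $R(d_n;\theta_n,F_n)=0$, Lemma 5 gives $\mathcal A\zeta=h$. The law of $D$ under (3.1) converges to its true law, together with $E\|D\|^2$. The two laws can therefore be coupled with mean squared distance tending to zero, so that $\sqrt n(\hat d_n-d_n)\Rightarrow\mathbb G$ under (3.1). By the delta method, $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal A\mathbb G+h$. $\square$

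*Proof of Proposition 1.* Let $|t|\ge1$. Put $G=\partial^{\alpha'}F$, where $\alpha'\le\alpha$ and $\alpha'_j<\alpha_j$, and put $\varphi_1=\varphi/\partial_jm_0$. Integration by parts gives

$$it\int\varphi e^{itm_0}dG=-\int\varphi_1e^{itm_0}\,d(\partial_jG)-\int(\partial_j\varphi_1)e^{itm_0}dG .$$

Suppose that such integrals against $\partial_jG$ are bounded by $|t|^{-l}$ times a $C^r$ norm of the test function. Iterating the identity $l+1$ times gives a bound of order $|t|^{-l-1}$ for $G$, with a larger $r$. By downward induction from $\partial^\alpha F$, the functionals

$$\Lambda_t(\varphi)=t^{|\alpha|}E\varphi(X)e^{itW}$$

are uniformly bounded on $C^a(\mathcal X)$ for some $a$. Since $\omega$ is continuous and positive, it remains to show that $\inf_{|t|\ge1}|t|^{|\alpha|}\omega(t)>0$.

Suppose that $|t_n|^{|\alpha|}\omega(t_n)\to0$. Every weak limit point of $\Lambda_{t_n}$ is a compactly supported distribution whose Fourier transform vanishes on the unit ball, and is therefore zero. By the Arzelà–Ascoli theorem, $\Lambda_{t_n}\to0$ uniformly on bounded subsets of $C^{a+1}(\mathcal X)$. Hence, for smooth $\varphi$,

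$$\int\varphi e^{it_nm_0}\,d(\partial^\alpha F)=\Lambda_{t_n}\big((-t_n)^{-|\alpha|}e^{-it_nm_0}\partial^\alpha(\varphi e^{it_nm_0})\big)\to0 .$$

By density, the integral on the left tends to zero for every $\varphi\in L^1(|\partial^\alpha F|)$. Take $\varphi$ to be the sign of $\partial^\alpha F$ on the level set in condition 3, and zero elsewhere. The integral then has constant nonzero modulus, a contradiction. $\square$

*Proof of Theorem 3.* The path (3.1) with $h=1$ is differentiable in quadratic mean. Its score for the observed data is

$$\dot\ell+E[v(X)\mid Y,Z],\qquad \dot\ell=-E[(f_\varepsilon'/f_\varepsilon)(\varepsilon)\mid Y,Z]$$

(van der Vaart, 1998, Lemma 25.34). Let $\tilde\ell$ be the component of $\dot\ell$ orthogonal to all $E[v(X)\mid Y,Z]$. It has mean zero, and so $E[\tilde\ell\mid X]=0$. We first show that the set of $g$ for which $\tilde\ell\ne0$ is meagre.

Suppose that $\tilde\ell\ne0$. Choose $x_0\in[0,1]$ and an integer $A\ge\sup|g|$ such that $E[\tilde\ell^2\mid X=x_0]\le A^2$. With $f_U$ the density of $U$, put

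$$\Psi(x,w)=\iint\tilde\ell(y,z)f_\varepsilon(y-w)f_U(z-x)\,dy\,dz .$$

Apply the Cauchy–Schwarz inequality under the conditional law given $X=x_0$, and use (3.2). This shows that $\Psi$ is $C^\infty$. It also bounds each derivative of $\Psi$ on $[0,1]\times[-A,A]$ by a constant depending only on its order, on $A$ and on the error laws.

We have $\Psi(x,g(x))=0$ on $[0,1]$, and

$$\int_0^1\partial_w\Psi(x,g(x))\,dx=E\tilde\ell\dot\ell=E\tilde\ell^2>0 .$$

After increasing $A$, we thus have $|\partial_w\Psi(x,g(x))|\ge1/A$ on some nondegenerate interval $I$ with rational endpoints. Repeated differentiation of $\Psi(x,g(x))=0$ gives

$$\sup_I|g^{(j)}|\le C_j(A)\qquad\text{for all }j\ge1,$$

with constants that do not depend on $g$. For fixed $(A,I)$, these inequalities define a closed subset of $C^\infty[0,1]$. It has empty interior, because a basic neighborhood restricts only finitely many derivatives. There are countably many pairs $(A,I)$, so the exceptional set is meagre.

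For all other $g$ we have $\tilde\ell=0$. Given $\eta>0$, choose $v$ so that the score of the path has $L^2$ norm less than $\eta$. For large $n$, the Hellinger distance between the laws of the sample under (3.1) and under $(0,F)$ is then less than $\eta$, and so is the total variation distance.

If $\tilde\theta_n$ were regular, the limit laws of $\sqrt n\,\tilde\theta_n$ under these two sequences would be a fixed probability law and its translate by $1$. Their total variation distance would be at most $\eta$ for every $\eta>0$. No probability law on $\mathbb R$ equals its translate by $1$, so no regular estimator exists. $\square$
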